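# Linear Bandits Need Quadratic Memory: Tight Variance-Dependent Regret Bounds in Limited Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao et al. (2023) gave a polynomial-time algorithm for $d$-dimensional linear contextual bandits with regret $\tilde O(d\sqrt\Lambda+d)$, where $\Lambda$ is the unknown total variance of the noise over $K$ rounds. Like the classical algorithms with regret $\tilde O(d\sqrt K)$, it stores $d\times d$ matrices. We prove that this cost is unavoidable. Suppose that $K$ is at most polynomial in $d$ and that each round offers two actions. Then for every memory budget from $O(d\log d)$ bits to $d^{2-\delta}$ bits, the minimax regret is $\Theta(\sqrt K(1+\Lambda)^{1/4})$. This is $\sqrt K$ without noise and $K^{3/4}$ with constant noise, the same as in infinite dimension. The lower bound holds for randomized, computationally unbounded learners on contexts fixed in advance. With an arbitrarily small loss in the exponent, it extends to $d^2/\mathrm{polylog}(K)$ bits. A first-order algorithm attains the upper bound without knowing the variances.

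The same construction shows that near-optimal regret in linear mixture MDPs and logarithmic regret in online least squares require nearly quadratic memory. It also shows that the Perceptron mistake bound is optimal for subquadratic memory. The proof rests on a linear data stream whose labels are unpredictable in small space, and on a new entropy inequality for truncated orthogonal matrices.

## 1 Introduction

In a linear contextual bandit (Abe and Long, 1999; Auer, 2002), a learner repeatedly picks one of several feature vectors in $\mathbb R^d$ and receives a noisy linear reward. The optimal worst-case regret over $K$ rounds is $\tilde\Theta(d\sqrt K)$ (Dani et al., 2008; Abbasi-Yadkori et al., 2011). Small noise allows much more. The algorithm SAVE of Zhao et al. (2023) has regret $\tilde O(d\sqrt\Lambda+d)$, where $\Lambda$ is the sum of the noise variances. It runs in polynomial time and needs no knowledge of those variances.

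These algorithms all keep at least one covariance matrix. With a million features, the model occupies megabytes and the matrix occupies terabytes. Gradient methods need only as much memory as the model, but their known worst-case regret is of order $K^{3/4}$ (Abe and Long, 1999; Foster and Rakhlin, 2020). Sketched covariance matrices help when the contexts are close to low rank (Kuzborskij et al., 2019), and the guarantees degrade when they are not. This leaves the following question.

> *Can an algorithm with subquadratic memory attain the variance-dependent regret of SAVE, or even regret $\mathrm{poly}(d)\sqrt K$?*

### 1.1 Our Contributions

We show that it cannot, and we determine the best regret that it can attain. Fix $\delta\in(0,1)$, let $K\le\mathrm{poly}(d)$, and suppose there are two actions per round. Every learner with $d^{2-\delta}$ bits of memory then has regret
$$\Omega\big(\sqrt K\,(1+\Lambda)^{1/4}\big).$$
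An algorithm with $O(d\log(dK))$ bits matches this bound up to a constant, without knowing $\Lambda$. So raising the memory from nearly linear to $d^{1.99}$ improves the minimax regret by at most a constant factor. Table 1 compares the bounds.

**Table 1.** Regret with two actions per round. The last row assumes $K\le\mathrm{poly}(d)$.

| Algorithm | Memory | Regret | Regret without noise |
|---|---|---|---|
| OFUL (Abbasi-Yadkori et al., 2011) | $O(d^2)$ numbers | $\tilde O(d\sqrt K)$ | $\tilde O(d\sqrt K)$ |
| SAVE (Zhao et al., 2023) | $\tilde O(d^2)$ numbers | $\tilde O(d\sqrt\Lambda+d)$ | $\tilde O(d)$ |
| Abe and Long (1999) | $O(d)$ numbers | $O(K^{3/4})$ | $O(K^{3/4})$ |
| **Algorithm 1 (Theorem 2.3)** | $\tilde O(d)$ bits | $O(\sqrt K(1+\Lambda)^{1/4})$ | $O(\sqrt K)$ |
| **Any algorithm (Corollary 2.5)** | $d^{2-\delta}$ bits | $\Omega(\sqrt K(1+\Lambda)^{1/4})$ | $\Omega(\sqrt K)$ |

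The lower bound is the main result. Its proof has three parts.

- We build a stream of $N\gg d$ exactly linear examples in $\mathbb R^d$. To a small-memory observer, a typical label looks like a fresh Gaussian of variance about $1/N$, as if the $N$ contexts were orthogonal.
- We reduce the prediction of one label to a short one-way communication game about a product of random matrices. Only a few memory states enter this game, however long the stream is.
- We prove that multiplication by a truncated random orthogonal matrix almost preserves conditional entropy. This holds even when the side information is much larger than the vector being multiplied.

The stream has consequences beyond bandits. Under subquadratic memory, linear mixture MDPs have regret $\Omega(K^{3/4})$, online least squares has regret $\Omega(\sqrt K)$, and classification with margin $\rho$ needs $\Omega(1/\rho^2)$ mistakes. These statements assume that $K$ and $1/\rho$ are polynomial in $d$; Section 3 gives the general forms.

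### 1.2 Related Work

**Heteroscedastic linear bandits.** Zhou et al. (2021) and Zhou and Gu (2022) obtained variance-dependent regret with known variances. Zhang et al. (2021) and Kim et al. (2022) handled unknown variances with inefficient algorithms, and Zhao et al. (2023) did so efficiently. He and Gu (2025) proved matching lower bounds. H. Zhao et al. (2026) study fixed action sets, and Q. Zhao et al. (2026) study linear MDPs. These results place no limit on memory.

**Bandits and online learning in small space.** Abe and Long (1999) introduced inverse-gap exploration. They showed that $K^{3/4}$ is the right rate when the dimension is large compared with $K$. Foster and Rakhlin (2020) turned their method into a general reduction to regression. Our algorithm combines it with self-tuned step sizes in the style of Auer et al. (2002). Sketching has been used to shrink second-order methods in online learning (Luo et al., 2016) and in bandits (Kuzborskij et al., 2019). The resulting bounds depend on the spectrum of the data. Our results show that no sketch can preserve the worst-case guarantees.

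**Memory lower bounds.** Following Raz (2016), Sharan et al. (2019) showed that regression on Gaussian data with $d^2/4$ bits needs $\Omega(d\log\log(1/\epsilon))$ samples to reach accuracy $\epsilon$. Dagan et al. (2019) showed that outputting a good separator or regression vector after one pass needs quadratic memory. Neither result rules out regret $\mathrm{poly}(d,\log K)$ in noiseless problems. Marsden et al. (2022) proved memory–query trade-offs for convex optimization.

The closest work is that of Blanchard (2024), on finding a point in a convex set that contains a ball of radius $\epsilon$. With $d^{1+\delta}$ bits, deterministic algorithms need roughly $\epsilon^{-2(1-\delta)/(1+\delta)}$ separation queries, and randomized ones need roughly $\epsilon^{-2(1-4\delta)}$. We borrow from that work the idea of random subspaces that recur at nested time scales. Its proofs use the vectors that the algorithm must submit as queries, whereas a bandit learner only submits a choice of action. To our knowledge, ours is the first proof that limited memory changes the exponent of $K$ for linear bandits or online regression.

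**Pointer jumping.** Our communication game is a linear-algebraic version of conservative one-way pointer jumping (Damm et al., 1998). Reusing the same randomness across a level of a tree is an idea from the generator of Nisan (1992).

**Notation.** We write $[n]=\{1,\dots,n\}$. The Euclidean unit ball of $\mathbb R^n$ is $\mathbb B^n$, and its volume is $\omega_n$, with $\omega_0=1$. For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Logarithms are natural. We use $h$, $I$, $\mathrm{KL}$ and $\mathrm{TV}$ for differential entropy, mutual information, relative entropy and total variation distance.

## 2 Memory-Bounded Learning for Heteroscedastic Linear Bandits

### 2.1 Problem Setup

There is an unknown vector $\theta^*\in\mathbb B^d$. In round $k\in[K]$, the learner sees a list $\mathcal D_k$ of at most $D$ vectors in $\mathbb B^d$ and selects $a_k\in\mathcal D_k$. It receives a reward $r_k\in[-1,1]$ with conditional mean $\langle a_k,\theta^*\rangle$ and conditional variance $\sigma_k^2$. The instance has *total variance at most* $\Lambda$ if $\sum_k\sigma_k^2\le\Lambda$ almost surely. The regret is
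$$\mathrm{Regret}(K)=\sum_{k=1}^K\Big(\max_{a\in\mathcal D_k}\langle a,\theta^*\rangle-\langle a_k,\theta^*\rangle\Big).$$

**Definition 2.1.** An *$M$-bit learner* has a random seed $\xi$, independent of the environment, and a state $m_k\in\{0,1\}^M$, with $m_1$ fixed. It acts and updates by
$$a_k=\pi_k(\xi,m_k,\mathcal D_k),\qquad m_{k+1}=u_k(\xi,m_k,\mathcal D_k,r_k),$$
where $\pi_k$ and $u_k$ are arbitrary measurable maps.

Only the information carried between rounds is charged. The learner has a free clock, unlimited read-only randomness and unlimited computation within a round.

We call an instance *symmetric* if it has the following form. The lists are $\mathcal D_k=(x_k,-x_k)$ for a fixed sequence $x_1,\dots,x_K$. The action $sx_k$, with $s=\pm1$, earns $s\zeta_k$, where the $\zeta_k$ are independent with means $\langle x_k,\theta^*\rangle$.

### 2.2 Technical Challenges

In very high dimension a lower bound is easy. One presents $N$ orthogonal contexts whose mean rewards are independent and of size $N^{-1/2}$. In dimension $d\ll N$, any $d$ linearly independent examples determine all other labels. Hardness must therefore come from forgetting.

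The learner has ample room to store $\theta^*$ itself, so the stream must keep it from ever computing $\theta^*$. Well-conditioned random contexts fail to do this, because gradient descent converges geometrically on them. The contexts must revisit old directions many times and carry new information only in small components.

Finally, we cannot assume that the learner stores vectors or predicts linearly. We must control arbitrary functions of the past, across many scales, with very little loss at each scale.

### 2.3 A Linear Stream That Is Unpredictable in Small Space

An *$M$-bit reader* processes labeled examples $(x_t,\mu_t)$ by updates $m_{t+1}=u_t(\xi,m_t,x_t,\mu_t)$, with seed and states as in Definition 2.1.

**Theorem 2.2.** There is an absolute constant $C_0$ with the following property. Let $d,N,M\ge1$ and $L\ge2$ be integers, and suppose that
$$M\le\frac{d^2}{L^{C_0}N^{4/L}},\qquad 0<\gamma\le\frac{L^{-C_0L}}{\sqrt N}.$$
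Then there is a distribution over $\theta,x_1,\dots,x_N\in\mathbb B^d$ such that, with labels $\mu_t=\langle x_t,\theta\rangle$, every $M$-bit reader satisfies
$$\frac1N\sum_{t=1}^N\mathrm{TV}\big((\xi,m_t,x_t,\mu_t),\ (\xi,m_t,x_t,g)\big)\le\frac1{100}.$$
Here $g\sim\mathcal N(0,\gamma^2)$ is independent of everything else.

The stream is generated by a tree of depth $L$. Each node holds a block of contexts, stored as the columns of a matrix $X$. A child of this node holds
$$W+\eta XZ^\top .$$
Here $W$ is a Gaussian mask whose columns are orthogonal to $\theta$, $Z$ is a random near-rotation, and $\eta$ is small. The child's label vector is $\eta Z$ times that of the parent.

All nodes at one depth share the same list of masks for their children. The dimension used therefore grows linearly with the depth, while the number of examples grows exponentially. A reader that remembered a mask could cancel it when it recurs. A reader with little memory cannot, and the mask then hides most of $Z$ from it. Appendix A makes this precise.

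### 2.4 The Proposed Algorithm

Algorithm 1 attains the matching upper bound. It stores an estimate $\theta_k$ and a scalar $G_k$ that accumulates squared residuals. This scalar tracks the unknown total variance and sets both the step size and the amount of exploration.

> **Algorithm 1** (variance-adaptive inverse-gap descent)
>
> Set $\theta_1=0$ and $G_1=4$. For $k=1,\dots,K$:
>
> 1. Let $\lambda_k=\sqrt{DK}\,G_k^{-1/4}$, and let $\hat a_k$ maximize $\langle a,\theta_k\rangle$ over $\mathcal D_k$.
> 2. Give each other action $a$ probability $p_k(a)=1/(D+\lambda_k\langle\hat a_k-a,\theta_k\rangle)$. Give $\hat a_k$ the remaining mass.
> 3. Draw $a_k\sim p_k$, observe $r_k$, and put $e_k=\langle a_k,\theta_k\rangle-r_k$.
> 4. Project $\theta_k-G_k^{-1/2}e_ka_k$ onto $\mathbb B^d$. Round each coordinate toward zero to a multiple of $1/(dK)$, and call the result $\theta_{k+1}$.
> 5. Set $G_{k+1}=G_k+\lceil Ke_k^2\rceil/K$.

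**Computational complexity.** A round takes $O(Dd)$ arithmetic operations. The state fits in $C_1d\log(2dK)$ bits for an absolute constant $C_1$.

### 2.5 Regret Bounds

**Theorem 2.3.** On every instance with total variance at most $\Lambda$, even with adaptively chosen lists, Algorithm 1 satisfies
$$\mathbb E[\mathrm{Regret}(K)]\le30\sqrt{DK}\,(1+\Lambda)^{1/4}.$$

From now on, $C=C_0+4$.

**Theorem 2.4.** Let $L\ge2$ be an integer, let $0\le\Lambda\le K$, and suppose that
$$1\le M\le\frac{d^2}{L^{C}K^{4/L}}.\tag{1}$$
For every $M$-bit learner, there is a symmetric instance with total variance at most $\Lambda$ on which
$$\mathbb E[\mathrm{Regret}(K)]\ge L^{-CL}\sqrt K\,(1+\Lambda)^{1/4}.$$
If $\Lambda=K$, the instance has $\zeta_k\in\{-1,1\}$.

Let $\mathcal R(d,K,\Lambda,M)$ be the minimax expected regret of $M$-bit learners over two-action instances with total variance at most $\Lambda\in[0,K]$.

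**Corollary 2.5.**

(a) Fix $\delta\in(0,1)$ and $b\ge1$. There is $c>0$ such that for all large $d$, all $K\le d^b$ and all $M$ with $C_1d\log(2dK)\le M\le d^{2-\delta}$,
$$c\sqrt K(1+\Lambda)^{1/4}\le\mathcal R(d,K,\Lambda,M)\le43\sqrt K(1+\Lambda)^{1/4}.$$

(b) Fix $\alpha\in(0,1)$. For all large $K$, and all $d,M$ with $1\le M\le d^2/(\log K)^{9C/\alpha}$,
$$\mathcal R(d,K,\Lambda,M)\ge K^{1/2-\alpha}(1+\Lambda)^{1/4}.$$

**Remark 2.6.** Take $K=d^b$ with $b$ large. Then no learner with $d^{2-\delta}$ bits can guarantee regret $\mathrm{poly}(d)K^{3/4-\alpha}$. Without noise, none can guarantee $\mathrm{poly}(d)K^{1/2-\alpha}$, whereas SAVE has regret $\tilde O(d)$. Both statements hold even if the learner knows $\Lambda$.

**Remark 2.7.** The memory threshold in part (b) is correct up to logarithmic factors. Round the data to $O(\log(dK))$ bits per entry, so that the statistics of OFUL fit exactly in $O(d^2\log(dK))$ bits. This perturbs the linear model by some $\epsilon=1/\mathrm{poly}(dK)$, which adds at most $\epsilon\sqrt K$ to the confidence radius. The regret remains $\tilde O(d\sqrt K)$.

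## 3 Memory-Bounded Learning for Linear Mixture MDPs and Online Prediction

### 3.1 Problem Setup

**Linear mixture MDPs.** An episodic MDP is a linear mixture if $\mathbb P(s'|s,a)=\langle\phi(s'|s,a),\theta^*\rangle$ for a known feature map $\phi$. As in Zhao et al. (2023), rewards are known, each episode's return is at most one, and $\|\sum_{s'}\phi(s'|s,a)V(s')\|\le1$ for every $[0,1]$-valued $V$. The environment chooses the initial states. Let $\mathrm{Var}_K^*$ be the sum, over all steps played, of the conditional variance of the optimal value of the next state. Zhao et al. (2023) obtain regret $\tilde O(d\sqrt{\mathrm{Var}_K^*}+d^2)$.

**Online least squares.** The learner sees $x_k\in\mathbb B^d$, predicts $\hat z_k$, and then sees $z_k\in[-1,1]$. Its regret is
$$\sum_k(\hat z_k-z_k)^2-\min_{\theta\in\mathbb B^d}\sum_k(\langle x_k,\theta\rangle-z_k)^2 .$$

**Online classification.** The learner sees $x_k$ in the unit ball and predicts a label $z_k=\pm1$. The sequence has margin $\rho$ if some $\theta$ in the unit ball satisfies $z_k\langle x_k,\theta\rangle\ge\rho$ for all $k$.

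In each model, an $M$-bit learner carries $M$ bits between episodes or rounds and is otherwise unrestricted.

### 3.2 Regret Bounds

**Theorem 3.1.** Assume (1), and let $\sigma\in(0,1]$. There is a family of linear mixture MDPs of dimension $d+1$, with two actions, horizon two, common features and rewards, and $\|\theta^*\|\le\sqrt2$, for which the following holds. For every $M$-bit learner, some member of the family and some fixed sequence of initial states satisfy
$$\mathrm{Var}_K^*\le\sigma^2K\qquad\text{and}\qquad\mathbb E[\mathrm{Regret}(K)]\ge\tfrac12L^{-CL}\sigma K^{3/4}.$$

**Theorem 3.2.** Let $L\ge2$ be an integer.

(a) Under (1), every $M$-bit learner for online least squares has expected regret at least $\frac14L^{-2CL}\sqrt K$ on some fixed sequence.

(b) Let $\rho\in(0,1)$ and $1\le M\le d^2\rho^{8/L}/L^C$. On some fixed sequence in $\mathbb B^{d+1}$ with margin $\rho$, every $M$-bit classifier makes at least $\frac14\lfloor L^{-2CL}/(9\rho^2)\rfloor$ mistakes in expectation. The sequence may depend on the classifier.

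**Remark 3.3.** If $M\le d^{2-\delta}$ and $K,1/\rho\le\mathrm{poly}(d)$, we can take $L$ constant. The $O(\sqrt K)$ regret of gradient descent (Zinkevich, 2003) and the $1/\rho^2$ mistake bound of the Perceptron (Novikoff, 1962) are then optimal up to constants. By contrast, methods that store a $d\times d$ matrix have least squares regret $O(d\log K)$ (Vovk, 2001; Hazan et al., 2007).

## 4 Conclusion and Future Work

With subquadratic memory, a linear learner gains essentially nothing in the worst case from the dimension being finite. For two-action bandits over polynomial horizons, we determined the minimax regret up to constants at every noise level.

Our hard contexts are fixed in advance, but they are not i.i.d. The argument does not cover i.i.d. contexts, which are related to the questions on ill-conditioned regression raised by Sharan et al. (2019). We also leave open the optimal dependence on the number of actions. Our absolute constants are very large, and we have not tried to improve them.

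## Appendix A. Proof of Theorem 2.2

### A.1 An Entropy Inequality for Truncated Orthogonal Matrices

For a random vector $y\in\mathbb B^n$ and any random variable $S$, define the *deficiency*
$$\Delta(y\mid S)=\log\omega_n-h(y\mid S)\in[0,\infty].$$
It is the expected relative entropy of the conditional law of $y$ with respect to the uniform law on $\mathbb B^n$.

For $1\le q\le n/2$, let $\nu_{n,q}$ be the law of the upper-left $n\times n$ block of a Haar orthogonal matrix of order $n+q+1$. A matrix $Z\sim\nu_{n,q}$ has $\|Z\|\le1$.

Let $Q$ be any fixed $n\times q$ matrix with orthonormal columns. By Haar invariance, $ZQ$ has the law of the first $q$ columns of $Z$. Lemma D.1 with $p=n+q+1$ shows that this law is **uniform** on $\mathcal K=\{X\in\mathbb R^{n\times q}:\|X\|\le1\}$. The normalizing constant in that lemma, together with Lemma D.3(a), gives
$$\operatorname{vol}(\mathcal K)=\prod_{i=0}^{q-1}\frac{\omega_{n+i}}{\omega_i}\ge\big(\omega_ne^{-\sqrt{qn}}\big)^q.\tag{2}$$

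**Lemma A.1.** Let $(Z,y,S)$ have any joint law with $Z\sim\nu_{n,q}$ and $y\in\mathbb B^n$. Then
$$\Delta(Zy\mid S,y)\le\frac n{n-q}\,\Delta(y\mid S,Z)+\frac{I(Z;S)}q+5\sqrt{qn}.$$

The division by $q$ lets us tolerate nearly $n^2$ bits of side information. The leading factor is close to one, so the lemma can be iterated many times.

*Proof.* Write $\Delta=\Delta(y\mid S,Z)$, $\Delta'=\Delta(Zy\mid S,y)$ and $\lambda=\sqrt{qn}$. We may assume that $\Delta$ and $I(Z;S)$ are finite.

Given $(S,Z)$, draw $q$ independent copies $y^1,\dots,y^q$ from the conditional law of $y$. Let $Y$ be the matrix with these columns. Then
$$h(Y\mid S,Z)=q(\log\omega_n-\Delta),$$
so $Y$ has a density and has full rank almost surely. Define
$$J(Y)=\det(Y^\top Y)^{1/2}=\prod_{i=1}^q\operatorname{dist}\big(y^i,\operatorname{span}(y^1,\dots,y^{i-1})\big)\in(0,1],$$
and let $v=-\mathbb E\log J(Y)\ge0$.

*Step 1: the information that the copies carry about $Z$.* Let $E$ be a subspace of dimension $i\le q-1$. The ball $\mathbb B^n$ lies in the product of the unit balls of $E$ and $E^\perp$. Hence
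$$\int_{\mathbb B^n}\operatorname{dist}(w,E)^{-(n-q)}\,dw\le\omega_i\,\frac{(n-i)\,\omega_{n-i}}{q-i}\le ne^{\lambda}\omega_n\le e^{2\lambda}\omega_n,$$
where we used Lemma D.3(a) and $\log n\le\lambda$. Integrating one column at a time, starting with the last, shows that $J^{-(n-q)}$ has mean at most $e^{2q\lambda}$ under the uniform law on $(\mathbb B^n)^q$. The Donsker–Varadhan inequality now gives
$$(n-q)v\le q\log\omega_n-h(Y)+2q\lambda.$$
Since $h(Y\mid S)\le h(Y)$, we obtain
$$0\le I(Z;Y\mid S)=h(Y\mid S)-h(Y\mid S,Z)\le q(\Delta+2\lambda)-(n-q)v.\tag{3}$$
In particular, $v\le\frac q{n-q}(\Delta+2\lambda)$.

*Step 2: the entropy of $ZY$.* Condition on $(S,Y)$ and take the QR factorization $Y=QR$. By data processing, the relative entropy of the conditional law of $ZQ$ from the uniform law on $\mathcal K$ is at most that of the conditional law of $Z$ from $\nu_{n,q}$. The latter has mean $I(Z;S,Y)$. Therefore
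$$h(ZQ\mid S,Y)\ge\log\operatorname{vol}(\mathcal K)-I(Z;S,Y).$$
The map $X\mapsto XR$ on $\mathbb R^{n\times q}$ has Jacobian $J(Y)^n$. Using (2) and the chain rule,
$$h(ZY\mid S,Y)\ge q(\log\omega_n-\lambda)-I(Z;S)-I(Z;Y\mid S)-nv.\tag{4}$$

*Step 3: back to one copy.* Each triple $(Z,y^i,S)$ has the law of $(Z,y,S)$. Subadditivity of entropy gives
$$h(ZY\mid S,Y)\le\sum_{i=1}^qh(Zy^i\mid S,y^i)=q(\log\omega_n-\Delta').$$
Combining this with (3) and (4),
$$\Delta'\le\lambda+\frac{I(Z;S)}q+(\Delta+2\lambda)+v\le\lambda+\frac{I(Z;S)}q+\frac n{n-q}(\Delta+2\lambda).$$
The lemma follows because $n/(n-q)\le2$. ∎

### A.2 Construction of the Stream

Assume $N\ge d$; Section A.4 treats the other case. Set
$$B=\Big\lceil\Big(\frac{16LN}d\Big)^{\frac1{L-1}}\Big\rceil,\qquad n=\Big\lfloor\frac d{8LB}\Big\rfloor,\qquad q=\lceil nL^{-50}\rceil,\qquad\eta=L^{-50}\sqrt{\frac nd}.$$
Then $B\le2(16LN/d)^{1/(L-1)}\le32LN^{2/L}$. The assumption on $M$ gives $d/(8LB)\ge L^{C_0/2-10}\sqrt M$. For $C_0$ large enough, it follows that
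$$n\ge\frac d{16LB},\qquad n\ge L^{51}\sqrt M,\qquad q\le2nL^{-50},\qquad N\le nB^L\le2^LN.\tag{5}$$

Draw the following objects independently:

- $d\times n$ matrices $X_\varnothing$ and $W_{j,i}$, for $j\in[L]$ and $i\in[B]$, with i.i.d. $\mathcal N(0,1/d)$ entries;
- matrices $Z_{j,i}\sim\nu_{n,q}$, for $j\in[L]$ and $i\in[B]$;
- a vector $y_\varnothing$ uniform on $\mathbb B^n$.

Consider the complete $B$-ary tree of depth $L$ with root $\varnothing$. For a node $u=(i_1,\dots,i_j)$ with parent $u^-$, define
$$X_u=W_{j,i_j}+\eta X_{u^-}Z_{j,i_j}^\top,\qquad y_u=Z_{j,i_j}\,y_{u^-}.\tag{6}$$

Let $\mathbf W$ be the concatenation of $X_\varnothing$ and all the $W_{j,i}$. It has $n(LB+1)\le d/4$ columns, which are almost surely linearly independent. Let $\theta^\circ$ be the minimum-norm solution of
$$X_\varnothing^\top\theta^\circ=y_\varnothing,\qquad W_{j,i}^\top\theta^\circ=0\quad\text{for all }j,i.$$
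By induction on (6), $X_u^\top\theta^\circ=\eta^jy_u$ at every node of depth $j$.

Put $\gamma_0=\eta^L/(16\sqrt n)$. By (5), for $C_0$ large enough,
$$\gamma_0^2\ge\frac{(16L^{101})^{-L}}{256\,nB^L}\ge\frac{(32L^{101})^{-L}}{256\,N}\ge\gamma^2.$$
Set $\theta=(\gamma/\gamma_0)\,\theta^\circ/4$. The stream visits the leaves in lexicographic order. At leaf $u$ it presents the $n$ columns of $X_u/4$, whose labels are the coordinates of $\gamma\sqrt n\,y_u$. There are $nB^L\ge N$ examples, and we keep the first $N$.

By Lemma D.2, all singular values of $\mathbf W$ lie in $[1/4,7/4]$, except with probability $2e^{-d/32}\le1/1000$. When they do, $\|\theta^\circ\|\le4$. Also $\|X_u\|\le4$ for all $u$, by induction on (6) and $\eta\le1/2$. So $\theta$ and all contexts lie in $\mathbb B^d$ on this event.

We first analyze the stream without conditioning on the event. For this purpose, extend the reader's maps arbitrarily to all real inputs and all $nB^L$ steps.

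### A.3 Entropy along a Path

Fix a reader and a leaf $(i_1,\dots,i_L)$. Write $X_j$ and $y_j$ for the matrix and vector at its ancestor of depth $j$. Put $W_j=W_{j,i_j}$ and $Z_j=Z_{j,i_j}$. Let $\Xi$ consist of the seed and all pairs $(W_{j,i},Z_{j,i})$ with $i\ne i_j$, and let
$$T=(\Xi,X_0,\dots,X_L).$$
Let $\bar m_j$ be the reader's state just before the first example below the ancestor of depth $j$. Thus $\bar m_0$ is the fixed initial state, and $\bar m_L$ is the state on arrival at the leaf.

**Lemma A.2.** For $j\in[L]$, the state $\bar m_j$ is a function of $(T,\bar m_{j-1},y_{j-1},Z_{j+1},\dots,Z_L)$.

*Proof.* Between $\bar m_{j-1}$ and $\bar m_j$, the reader sees exactly the leaves that begin with $(i_1,\dots,i_{j-1},i)$ for some $i<i_j$. By (6), their contexts and labels are determined by three things:

- $X_{j-1}$ and $y_{j-1}$;
- the pairs $(W_{j,i},Z_{j,i})$ with $i<i_j$;
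- all pairs at depths $l>j$.

All these pairs belong to $\Xi$, except $(W_l,Z_l)$ for $l>j$. Finally, $W_l=X_l-\eta X_{l-1}Z_l^\top$ is a function of $T$ and $Z_l$. ∎

The matrix $Z_j$ is absent from the list in Lemma A.2, and the next proof depends on this. For $0\le j\le L$, define
$$V_j=(T,\ y_0,\dots,y_{j-1},\ \bar m_1,\dots,\bar m_j,\ Z_{j+1},\dots,Z_L).$$

**Lemma A.3.** $\Delta(y_L\mid V_L)\le20L^{-24}n$.

*Proof.* Let $\Delta_j=\Delta(y_j\mid V_j)$. The vector $y_0$ is uniform and independent of $V_0=(T,Z_1,\dots,Z_L)$, so $\Delta_0=0$.

For $j\in[L]$, let $S_j$ be $V_{j-1}$ with $Z_j$ deleted. By Lemma A.2, $V_j$ and $(S_j,y_{j-1})$ determine each other. Hence
$$\Delta_{j-1}=\Delta(y_{j-1}\mid S_j,Z_j),\qquad\Delta_j=\Delta(Z_jy_{j-1}\mid S_j,y_{j-1}).$$
These are the two deficiencies in Lemma A.1. It remains to bound $I(Z_j;S_j)$.

Let $R_j=(\Xi,X_0,y_0,(W_l,Z_l)_{l\ne j})$. This variable is independent of $(W_j,Z_j)$, and it determines $X_l$ and $y_l$ for $l<j$. Together with $X_j$, it also determines $X_l$ for $l>j$. So $S_j$ is a function of $R_j$, $X_j$ and fewer than $L$ memory states. This gives
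$$I(Z_j;S_j)\le I(Z_j;X_j\mid R_j)+LM.$$

Given $(R_j,Z_j)$, the matrix $X_j$ is Gaussian with mean $\eta X_{j-1}Z_j^\top$ and entrywise variance $1/d$. Comparing it with the centered Gaussian,
$$I(Z_j;X_j\mid R_j)\le\frac{d\eta^2}2\,\mathbb E\|X_{j-1}Z_j^\top\|_F^2\le dn\eta^2.$$
The last step uses $\|Z_j\|\le1$ and $\mathbb E\|X_l\|_F^2\le n+\eta^2\,\mathbb E\|X_{l-1}\|_F^2\le2n$.

By (5) and the choice of $\eta$, we get $I(Z_j;S_j)\le2L^{-100}n^2$. Lemma A.1 now yields
$$\Delta_j\le\frac{\Delta_{j-1}}{1-2L^{-50}}+2L^{-50}n+5\sqrt2\,L^{-25}n\le\frac{\Delta_{j-1}}{1-2L^{-50}}+10L^{-25}n.$$
Since $(1-2L^{-50})^{-L}\le2$, iterating $L$ times proves the lemma. ∎

### A.4 Completing the Proof

*The case $N\ge d$.* Fix a leaf as above. Using $\|y_L\|\le1$ and Lemmas D.3(b) and A.3,
$$\begin{aligned}\mathbb E\,\mathrm{KL}\big(\mathrm{law}(y_L\mid V_L)\,\big\|\,\mathcal N(0,I/n)\big)&\le-h(y_L\mid V_L)+\frac n2\log\frac{2\pi e}n\\&\le20L^{-24}n+1+\log n\le22L^{-24}n.\end{aligned}$$
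Write $y_{L,l}$ for the $l$-th coordinate of $y_L$. The chain rule, Pinsker's inequality and Jensen's inequality give
$$\frac1n\sum_{l=1}^n\mathbb E\,\mathrm{TV}\big(\mathrm{law}(y_{L,l}\mid V_L,y_{L,1},\dots,y_{L,l-1}),\ \mathcal N(0,1/n)\big)\le\sqrt{11L^{-24}}\le\frac1{1000}.$$

Suppose that example $t$ is the $l$-th example of this leaf. Since $V_L$ contains $\xi$, $X_L$ and $\bar m_L$, the triple $(\xi,m_t,x_t)$ is a function of $(V_L,y_{L,1},\dots,y_{L,l-1})$. Also $\mu_t=\gamma\sqrt n\,y_{L,l}$. So the $t$-th distance in Theorem 2.2 is at most the $l$-th term of the sum above.

The first $N$ examples lie in $\lceil N/n\rceil\le2N/n$ leaves. Their average distance is therefore at most $1/500$.

Finally, replace $\theta$ and all contexts by zero whenever one of them lies outside $\mathbb B^d$. This happens with probability at most $1/1000$, so each distance increases by at most $2/1000$. The average stays below $1/100$.

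*The case $N<d$.* Let $x_t$ be the $t$-th standard basis vector. Let the first $N$ coordinates of $\theta$ be i.i.d. $\mathcal N(0,\gamma^2)$, and let the others be zero. Then all the distances vanish. By Markov's inequality, $\mathbb P(\|\theta\|>1)\le N\gamma^2\le1/1000$. The same replacement finishes the proof. ∎

## Appendix B. Proofs from Section 2

### B.1 Proof of Theorem 2.3

Fix a round $k$ and an optimal action $a^*$. Put $\delta(a)=\langle a,\theta_k-\theta^*\rangle$ and $\mathrm{gap}(a)=\langle\hat a_k-a,\theta_k\rangle$. The regret of action $a$ equals
$$\mathrm{gap}(a)-\mathrm{gap}(a^*)+\delta(a)-\delta(a^*).$$
We follow the standard inverse-gap calculation. Let $w=\sum_ap_k(a)\delta(a)^2$. Then
$$\sum_ap_k(a)\,\mathrm{gap}(a)\le\frac{D-1}{\lambda_k},\qquad\sum_ap_k(a)\delta(a)\le\frac1{2\lambda_k}+\frac{\lambda_kw}2,\qquad-\delta(a^*)\le\frac1{2\lambda_kp_k(a^*)}+\frac{\lambda_kw}2.$$
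Also $1/p_k(a^*)\le D+\lambda_k\mathrm{gap}(a^*)$, including when $a^*=\hat a_k$. Writing $\delta_k=\delta(a_k)$ and summing over rounds,
$$\mathbb E[\mathrm{Regret}(K)]\le\mathbb E\sum_k\Big(\frac{2D}{\lambda_k}+\lambda_k\delta_k^2\Big).\tag{7}$$

Let $\Phi_k=\|\theta_k-\theta^*\|^2\le4$ and $G=G_{K+1}$. Rounding keeps the iterate in $\mathbb B^d$ and moves it by at most $1/K$. Hence
$$\Phi_{k+1}\le\Phi_k-2G_k^{-1/2}e_k\delta_k+e_k^2/G_k+4/K.$$
For $\beta\in\{0,1/4\}$, multiply this by the nondecreasing weight $G_k^{1/2-\beta}/2$ and sum by parts:
$$\sum_kG_k^{-\beta}e_k\delta_k\le4G^{1/2-\beta}+\frac12\sum_ke_k^2G_k^{-1/2-\beta}\le8G^{1/2-\beta}.$$
For the last step, note that $e_k^2\le G_{k+1}-G_k\le4\le G_k$. The remaining sum is therefore at most $2\int_0^Gx^{-1/2-\beta}dx\le8G^{1/2-\beta}$.

The weight $G_k$ is known before round $k$, and $e_k$ has conditional mean $\delta_k$ given the action. So
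$$\mathbb E\sum_kG_k^{-\beta}\delta_k^2\le8\,\mathbb E\,G^{1/2-\beta}.\tag{8}$$
Taking $\beta=0$ gives
$$\mathbb EG\le5+\Lambda+\mathbb E\sum_k\delta_k^2\le5+\Lambda+8\sqrt{\mathbb EG},$$
and hence $\mathbb EG\le74+2\Lambda$. Substituting (8) with $\beta=1/4$ into (7),
$$\mathbb E[\mathrm{Regret}(K)]\le10\sqrt{DK}\;\mathbb E\,G^{1/4}\le30\sqrt{DK}\,(1+\Lambda)^{1/4}.\qquad∎$$

### B.2 Proof of Theorem 2.4

Set
$$\sigma=\sqrt{\frac\Lambda K},\qquad N=\Big\lceil\frac K{\sqrt{\max\{1,\Lambda\}}}\Big\rceil,\qquad\tau=\Big\lfloor\frac KN\Big\rfloor,\qquad\gamma=\frac{L^{-C_0L}}{5\sqrt N}.$$
Since $N\le K$, condition (1) lets us draw $\theta^*,x_1,\dots,x_N$ from Theorem 2.2.

**The instance.** There are $N$ phases of $\tau$ rounds each. Phase $t$ offers $(x_t,-x_t)$ in every round, and any leftover rounds use the zero vector. In a round with mean $\mu$, the variable $\zeta_k$ takes values $\pm\sigma$ with mean $\mu$ if $|\mu|<\sigma$. Otherwise $\zeta_k=\mu$. The rewards lie in $[-1,1]$, and each variance is at most $\sigma^2$. If $\Lambda=K$, then $\zeta_k\in\{-1,1\}$.

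**The reader.** The learner defines an $M$-bit reader, which simulates phase $t$ on input $(x_t,\mu_t)$. The reader's seed $\xi$ consists of the learner's seed $\xi_0$ and one independent uniform variable per round, used to generate $\zeta_k$.

Run phase $t$ from state $m$, with context $x$ and mean $\mu$. Let $F_t(\xi,m,x,\mu)$ be the fraction of its rounds in which the chosen sign $s_k$ satisfies $s_k\mu<0$. Set $F_t=0$ unless $\gamma/2\le|\mu|\le2\gamma$. Each counted round costs $2|\mu|\ge\gamma$, so
$$\mathrm{Regret}(K)\ge\gamma\tau\sum_{t=1}^NF_t(\xi,m_t,x_t,\mu_t).\tag{9}$$

**An independent mean.** Replace $\mu_t$ by an independent $g\sim\mathcal N(0,\gamma^2)$. The uniform variables of phase $t$ are independent of $(\xi_0,m_t,x_t)$. Condition on this triple and on $|g|=u\in[\gamma/2,2\gamma]$. The sign of $g$ is then uniform, and each $s_k$ is a function of the earlier $\zeta$'s in the phase.

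If $\Lambda\le1$, then $\tau=1$ and there are no earlier observations.

If $\Lambda>1$, then $\tau\gamma^2/\sigma^2\le K^2/(25N^2\Lambda)\le1/25$. Hence $b=u/\sigma\le2/5$. The relative entropy between the laws of the observations under $g=u$ and $g=-u$ is at most
$$\tau b\log\frac{1+b}{1-b}\le3\tau b^2\le\frac{12}{25}.$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

In both cases, each $s_k$ is wrong with probability at least $1/4$. Since $\mathbb P(\gamma/2\le|g|\le2\gamma)\ge1/2$, we get $\mathbb EF_t(\xi,m_t,x_t,g)\ge1/8$.

**The true mean.** As $0\le F_t\le1$, Theorem 2.2 shows that $\mathbb EF_t(\xi,m_t,x_t,\mu_t)$ is at least $1/8-1/100\ge1/10$ on average over $t$. By (9) and $\tau N\ge K/2$,
$$\mathbb E[\mathrm{Regret}(K)]\ge\frac{\gamma K}{20}=\frac{L^{-C_0L}K}{100\sqrt N}\ge\frac{L^{-C_0L}}{256}\sqrt K\,(1+\Lambda)^{1/4}.$$
The last step uses $N\le2K/\sqrt{\max\{1,\Lambda\}}$. Since $L^{-4L}\le1/256$, the claimed bound holds on average over the instance. It therefore holds for some fixed instance. ∎

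### B.3 Proof of Corollary 2.5

For (a), the upper bound is Theorem 2.3 with $D=2$. For the lower bound, take $L=\lceil8b/\delta\rceil$. Then $K^{4/L}\le d^{\delta/2}$, so (1) holds once $d^{\delta/2}\ge L^C$. Theorem 2.4 gives $c=L^{-CL}$.

For (b), take $L=\lfloor\alpha\log K/(C\log\log K)\rfloor$. For large $K$, we have $2\le L\le\log K$ and $L\ge\alpha\log K/(2C\log\log K)$. Hence $L^{CL}\le K^\alpha$ and $L^CK^{4/L}\le(\log K)^{9C/\alpha}$. Theorem 2.4 applies. ∎

## Appendix C. Proofs from Section 3

### C.1 Proof of Theorem 3.1

The states are the points $x\in\mathbb B^d$ and two further states $s_+$ and $s_-$. The actions are $a=\pm1$. Define
$$\phi(s_\pm|x,a)=\tfrac12(1,\pm ax),\qquad\phi(s_-|s_\pm,a)=(1,0),$$
and let all other features be zero. The parameter is $(1,\theta)$ with $\theta\in\mathbb B^d$. The reward is $\sigma$ at $s_+$ and zero elsewhere.

For a $[0,1]$-valued $V$, the squared norm of $\sum_{s'}\phi(s'|x,a)V(s')$ is at most $(V(s_+)^2+V(s_-)^2)/2\le1$. The bound at $s_\pm$ is immediate. With horizon two, the return is at most $\sigma$, and each episode adds at most $\sigma^2$ to $\mathrm{Var}_K^*$.

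An episode from $x$ with first action $a$ moves to $s_+$ with probability $(1+a\langle x,\theta\rangle)/2$. It can therefore be simulated by one round of a symmetric bandit with $\pm1$ rewards, where reward $+1$ means $s_+$. Its regret is $\sigma/2$ times the regret of that round. Theorem 2.4 with $\Lambda=K$ gives the claim. ∎

### C.2 Proof of Theorem 3.2

**(a)** A regression learner defines a learner for symmetric bandits with the same memory. It plays $s_kx_k$ with $s_k=\operatorname{sign}(\hat z_k)$, and it uses $z_k=s_kr_k=\zeta_k$ as the label. Put $\mu_k=\langle x_k,\theta^*\rangle$. The bandit regret in round $k$ is at most $2|\hat z_k-\mu_k|$.

Take the instance of Theorem 2.4 with $\Lambda=K$. Comparing with $\theta^*$ and applying the Cauchy–Schwarz inequality, the expected least squares regret is at least
$$\mathbb E\sum_k(\hat z_k-\mu_k)^2\ge\frac1K\Big(\mathbb E\sum_k|\hat z_k-\mu_k|\Big)^2\ge\frac14L^{-2CL}\sqrt K.$$
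The labels do not depend on the learner's actions, so some fixed label sequence attains this bound.

**(b)** Let $N=\lfloor L^{-2CL}/(9\rho^2)\rfloor$. We may assume $N\ge1$, which implies $\rho\le1/3$. Since $N\le\rho^{-2}$, Theorem 2.2 applies with $\gamma=3\rho$.

If $|\mu_t|\ge\gamma/2$, present the context $(x_t,0)$ with label $\operatorname{sign}(\mu_t)$. Otherwise present $(0,1)$ with label $+1$. The vector $(\theta,1)/\sqrt2$ shows that this sequence has margin $\rho$.

Running the classifier on this sequence defines an $M$-bit reader. The prediction that it would make on $(x_t,0)$ is a function of $(\xi,m_t,x_t)$. For an independent $g\sim\mathcal N(0,\gamma^2)$, the probability that $|g|\ge\gamma/2$ and this prediction differs from $\operatorname{sign}(g)$ exceeds $0.3$. By Theorem 2.2, the expected number of mistakes is at least $(0.3-0.01)N\ge N/4$. Some fixed sequence attains this bound. ∎

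## Appendix D. Auxiliary Lemmas

**Lemma D.1** (Eaton, 1989, Chapter 7). Let $q\le n$ and $n+q\le p$. The upper-left $n\times q$ block of a Haar orthogonal matrix of order $p$ has density
$$\pi^{-nq/2}\prod_{i=0}^{q-1}\frac{\Gamma((p-i)/2)}{\Gamma((p-n-i)/2)}\cdot\det(I_q-X^\top X)^{(p-n-q-1)/2}$$
on $\{X:\|X\|<1\}$, and density zero elsewhere.

**Lemma D.2** (Davidson and Szarek, 2001, Theorem II.13). Let $W$ be a $d\times d'$ matrix with i.i.d. $\mathcal N(0,1/d)$ entries, where $d'\le d$, and let $t>0$. With probability at least $1-2e^{-dt^2/2}$, all its singular values lie in $[1-\sqrt{d'/d}-t,\ 1+\sqrt{d'/d}+t]$.

**Lemma D.3.**

(a) If $0\le i\le q\le n$, $j\ge1$ and $i+j\le2n$, then $\omega_i\omega_j\le e^{\sqrt{qn}}\omega_{i+j}$.

(b) For $n\ge2$, $\log\omega_n\ge\frac n2\log(2\pi e/n)-1-\log n$.

*Proof.* For (a), we may assume $i\ge1$. The ball $\mathbb B^{i+j}$ contains $\sqrt{i/(i+j)}\,\mathbb B^i\times\sqrt{j/(i+j)}\,\mathbb B^j$. Hence
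$$\log\frac{\omega_i\omega_j}{\omega_{i+j}}\le\frac i2\log\frac{i+j}i+\frac j2\log\frac{i+j}j\le\frac i2\log\frac{2en}i\le\sqrt{in},$$
using $\log(2ex)\le2\sqrt x$ for $x\ge1$. Part (b) follows from $\omega_n=\pi^{n/2}/\Gamma(n/2+1)$ and Stirling's bound $\Gamma(x+1)\le e\sqrt x\,(x/e)^x$ for $x\ge1$. ∎
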